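\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\Sy}{\mathbb S}
\newcommand{\cW}{\mathcal W}
\newcommand{\cN}{\mathcal N}
\newcommand{\cB}{\mathcal B}
\newcommand{\Ex}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\vech}{\operatorname{vech}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\pred}{\mathrm{pred}}
\newcommand{\ared}{\mathrm{ared}}
\newcommand{\gdec}{\gamma_{\mathrm{dec}}}
\newcommand{\ginc}{\gamma_{\mathrm{inc}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
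\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{How Fast May the Precision Change? An Exact Stability Criterion for Recursive MAP Completion on Orthogonal Stencils}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The derivative-free method BUP-TR of Hu, Xie, Yuan and Zhang projects a prior quadratic, by default the previous model, onto the interpolation conditions. The precision matrix defining the projection may change at every iteration. We determine how much change is admissible when the precisions are block diagonal with uniform spectral bounds and the interpolation sets are arbitrary rotations of the $(2n+1)$-point coordinate stencil. All these sets pass the MAP-poisedness test. On quadratic objectives, the model Hessians stay bounded for every choice of rotations if and only if the Hessian precisions, restricted to traceless matrices and taken up to scale, are a square-summable perturbation of a sequence of finite length. A precision obtained by averaging nondegenerate i.i.d.\ samples with weights $k^{-\theta}$, $0<\theta\le1$, has this property almost surely exactly when $\theta>3/4$. For $n\ge3$, clipping the precision to nonincreasing condition numbers $\chi_k$ guarantees global first-order convergence on these stencils, for objectives that are bounded below and have Lipschitz gradients, if and only if $\sum_k\prod_{j\le k}2\sqrt{\chi_j}/(1+\chi_j)=\infty$. In particular, every fixed clipping interval of positive length permits convergence to a nonstationary point of a strongly convex quadratic.
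\end{abstract}

\section{Introduction}

Model-based methods for derivative-free optimization solve
\[
\min_{x\in\R^n}f(x)
\]
by minimizing quadratic interpolation models in a trust region \cite{csv}. With $2n+1$ interpolation points and large $n$, the data leave most of the model Hessian undetermined. Powell's remedy is to change the previous Hessian as little as possible in the Frobenius norm \cite{powell04}. When $f$ is quadratic, this update is an orthogonal projection of the Hessian error, so the error never increases.

\subsection{Recursive completion in a changing metric}

Hu, Xie, Yuan and Zhang \cite{bup} ask whether the norm can be chosen anew at each iteration. Their method, BUP-TR, takes the interpolant nearest to a prior model in the norm of a precision matrix. This interpolant is a maximum a posteriori (MAP) estimate. They prove global convergence and an $O(\varepsilon^{-2})$ evaluation bound under three conditions on the completion:
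\begin{itemize}[nosep]
\item the precisions have their spectra in a fixed interval $[w_{\min},w_{\max}]$;
\item the interpolation sets pass a spectral test called MAP-poisedness;
\item the prior is uniformly accurate at the scale of the trust region.
\end{itemize}

The algorithm enforces the first two conditions by clipping and repair. The third is a hypothesis \cite[Assumption~4.6]{bup}. For the default prior, which is the last accepted model, it is supported by a one-step estimate \cite[Lemma~4.10]{bup} whose constant grows with each application. This leaves open which sequences of precisions keep the recursion under control.

\subsection{The setting and the criterion}

We study this question on the stencils $\{x,\ x\pm\Delta v_1,\dots,x\pm\Delta v_n\}$, where $v_1,\dots,v_n$ is any orthonormal basis. They are the rotations of the fallback set of BUP-TR, and they satisfy the same poisedness bound. On them the model gradient is a central difference, so the prior and the precision act only on the Hessian.

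Let $d$ be Hilbert's projective distance between inner products on traceless symmetric matrices, and let $W_k$ be the Hessian block of the $k$th precision. We show that the Hessian errors on quadratics are bounded for all choices of the bases if and only if there are inner products $U_k$ with
\begin{equation}\label{eq:crit}
\sum_k d(U_{k-1},U_k)+\sum_k d(W_k,U_k)^2<\infty .
\end{equation}
Thus a slow drift of the metric costs its length, whereas a fluctuation around the drift costs only its square.

\subsection{Related work}

The closest results that we know are sufficient conditions of first order. The bounded-deterioration theory of least-change secant updates uses norms whose distances from a fixed norm are summable \cite{bdm,dw}. Combettes and V\~u \cite{cv} treat variable-metric projection and proximal iterations under the condition $W_{k+1}\preceq(1+\eta_k)W_k$ with $\sum\eta_k<\infty$. Bonettini and Prato \cite{bp} clip scaling matrices to intervals with summable lengths. In finite dimension, with uniform spectral bounds, each condition makes the length of the sequence $(W_k)$ finite. That is the case $U_k=W_k$ of \eqref{eq:crit}. We know of no earlier condition that is also necessary.

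Recent complexity bounds for Powell-type methods involve a bound on the model Hessians \cite{cs,css}. Convergence with growing Hessians goes back to Powell \cite{powell84} and Toint \cite{toint}, and its complexity is studied in \cite{lo,dho}. In that theory the growth rate is a hypothesis. Here it is derived from the update.

Several of our tools are classical. The one-step estimate is a form of the Kantorovich inequality \cite{hj}. The norms in the necessity proof are a time-dependent version of the extremal norms of Rota and Strang \cite{rs}. The functional in \eqref{eq:crit} has the form used in total-variation denoising \cite{rof}. The counting argument in Lemma~\ref{lem:powell} is Powell's.

\subsection{Contributions and organization}

For the stencils above we prove the following.
\begin{itemize}[leftmargin=2em]
\item \emph{An exact stability criterion.} Condition \eqref{eq:crit} is necessary and sufficient in every dimension $n\ge2$. Its finite-horizon version determines the logarithm of the worst error amplification, up to constants depending on $n$ and the spectral bounds (Theorem~\ref{thm:main}). The same proof characterizes boundedness of variable-metric projections onto convex sets with a common point in finite dimension (Corollary~\ref{cor:convex}).

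\item \emph{A threshold for averaged precisions.} Averaging nondegenerate i.i.d.\ samples with weights $k^{-\theta}$, $0<\theta\le1$, is almost surely stable exactly when $\theta>3/4$ (Theorem~\ref{thm:avg}). These stable sequences have infinite length, so the earlier conditions do not cover them.

\item \emph{The exact clipping condition for global convergence.} For $n\ge3$, we characterize the nonincreasing clipping schedules that guarantee convergence without a prior-accuracy assumption (Theorem~\ref{thm:clip}). Condition numbers $1+a/\sqrt k$ suffice exactly when $a\le2\sqrt2$.
\end{itemize}

The negative results are worst-case statements over the rotations. They limit any analysis that, like the one in \cite{bup}, assumes only that the interpolation sets are MAP-poised. We do not claim that the point-replacement rule of \cite{bup}, or its software, generates these sets.

Section~\ref{sec:prelim} sets up the method. Section~\ref{sec:stab} treats stability, and Section~\ref{sec:conv} treats convergence. The longer proofs are in the appendices.

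\section{Preliminaries on Stencil Interpolation}\label{sec:prelim}

\paragraph{Notation.}
Let $n\ge2$. We write $\Sy$ for the symmetric $n\times n$ matrices and $\Sy_0$ for those of trace zero. The Euclidean and spectral norms are denoted by $\|\cdot\|$. The vector $\vech E$ lists the entries of $E$ on and above the diagonal. Put
\[
|E|=\|\vech E\|,\qquad \ip EF_W=(\vech E)^\top W\vech F,\qquad |E|_W^2=\ip EE_W .
\]
Fix $0<w_{\min}\le w_{\max}$, and let
\[
\cW=\{W:\ w_{\min}I\preceq W\preceq w_{\max}I\},\qquad \chi=w_{\max}/w_{\min}.
\]
Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $n,w_{\min},w_{\max}$ and may change from line to line.

A \emph{frame} is an orthogonal matrix $V=[v_1,\dots,v_n]$. Define
\[
r_V(E)=(v_i^\top Ev_i)_{i=1}^n,\qquad \cN(V)=\{E\in\Sy:\ r_V(E)=0\}\subset\Sy_0 .
\]
The $W$-orthogonal projector of $\Sy$ onto $\cN(V)$ is $P_{V,W}$.

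\subsection{The hard-MAP model}

Following \cite{bup}, represent the model $m(s)=m(0)+g^\top s+\frac12s^\top Hs$ at radius $\Delta$ by the vector $(m(0),\Delta g,\Delta^2\vech H)$. Let $\widehat A$ map this vector to the model values on the interpolation set. The hard-MAP model is the interpolant nearest to the prior in the norm of
\[
\widehat W=\diag(w_0,W_g,W),\qquad w_{\min}I\preceq\widehat W\preceq w_{\max}I .
\]
The constructions in the main text of \cite{bup} use diagonal $W$. We allow every $W\in\cW$.

A set is $\mu$-MAP-poised if $\widehat A\widehat W^{-1}\widehat A^\top\succeq\mu I$. The repair guarantee of BUP-TR covers thresholds $\mu\le\mu_0:=1/(w_{\max}(4n+3))$.

\begin{lemma}[Completion on a stencil]\label{lem:model}
For every frame $V$, the set $\{x,\ x\pm\Delta v_i\}$ is $\mu_0$-MAP-poised. If the prior Hessian is $H^\pi$, the hard-MAP model has $m(0)=f(x)$ and
\[
g=\sum_i\frac{f(x+\Delta v_i)-f(x-\Delta v_i)}{2\Delta}\,v_i,\qquad H=B+P_{V,W}(H^\pi-B),
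\]
where $B=\Delta^{-2}\sum_i\bigl(f(x+\Delta v_i)-2f(x)+f(x-\Delta v_i)\bigr)v_iv_i^\top$.

If $\nabla f$ is $L$-Lipschitz, then $\|B\|\le L$ and $\|g-\nabla f(x)\|\le\kappa_g\Delta$ with $\kappa_g=\sqrt nL/2$. If $f$ is quadratic, then $g=\nabla f(x)$, and $B$ may be replaced by $\nabla^2f$.
\end{lemma}

\begin{proof}
Let $u_j$ run over $0,\pm v_1,\dots,\pm v_n$, and put $\Lambda=\sum_j\lambda_ju_ju_j^\top$. Then
\[
\|\widehat A^\top\lambda\|^2=\Bigl(\sum_j\lambda_j\Bigr)^2+\Bigl\|\sum_j\lambda_ju_j\Bigr\|^2+\frac14\sum_i\Lambda_{ii}^2+\sum_{i<l}\Lambda_{il}^2 .
\]
The last two terms add up to at least $\frac14\|\Lambda\|_F^2$, with equality if $V=I$. The resulting lower bound does not depend on $V$. Hence $\widehat A\widehat A^\top$ dominates its value at $V=I$, which is at least $I/(4n+3)$ by \cite[Lemma~4.13]{bup}. This proves poisedness.

The interpolation conditions fix $m(0)$ and $g$ as stated and require $H-B\in\cN(V)$. Since $\widehat W$ is block diagonal, $H$ is the $W$-projection of $H^\pi$ onto $B+\cN(V)$. The remaining claims follow from Taylor's formula.
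\end{proof}

\subsection{The trust-region method}\label{sec:alg}

Fix $0<\eta_1<\eta_2<1$, $0<\gdec<1<\ginc$ and $\kappa_\Delta,\Delta_{\max}>0$. Start from $x_1$, a radius $\Delta\in(0,\Delta_{\max}]$ and a prior Hessian $H_0$. Iteration $k\ge1$ has three steps.
\begin{enumerate}[leftmargin=2em]
\item Choose a precision and a frame. Form the model of Lemma~\ref{lem:model} at $x_k$ with $H^\pi=H_{k-1}$. If $\|g\|\le\kappa_\Delta\Delta$, multiply $\Delta$ by $\gdec$ and repeat this step. Denote the final objects by $\Delta_k,W_k,V_k,B_k,g_k,H_k,m_k$.
\item Choose $s_k$ with $\|s_k\|\le\Delta_k$ that reduces $m_k$ at least as much as the Cauchy point does. Put $\pred_k=m_k(0)-m_k(s_k)$, $\ared_k=f(x_k)-f(x_k+s_k)$ and $\rho_k=\ared_k/\pred_k$.
\item If $\rho_k<\eta_1$, set $x_{k+1}=x_k$ and $\Delta=\gdec\Delta_k$. Otherwise the iteration is successful and $x_{k+1}=x_k+s_k$. In that case set $\Delta=\min\{\ginc\Delta_k,\Delta_{\max}\}$ if $\rho_k\ge\eta_2$, and $\Delta=\Delta_k$ if not.
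\end{enumerate}
This is BUP-TR with the accepted-model prior and with stencils as interpolation sets. Step~2 admits Cauchy steps, truncated conjugate gradients and exact minimization. It implies
\begin{equation}\label{eq:cauchy}
\pred_k\ge\tfrac12\|g_k\|\min\{\Delta_k,\|g_k\|/\|H_k\|\}.
\end{equation}
If $\nabla f$ is Lipschitz and Step~1 never ends, then $\nabla f(x_k)=0$, and we say that the run stops.

Write $P_k=P_{V_k,W_k}$. For quadratic $f$, the error $E_k=H_k-\nabla^2f$ obeys
\begin{equation}\label{eq:rec}
E_k=P_kE_{k-1},
\end{equation}
whatever the centers, radii and steps are. In particular, $E_k\in\Sy_0$ for $k\ge1$.

\subsection{Distance between precisions}

For inner products $W,U$ on a finite-dimensional space, Hilbert's projective distance is
\[
d(W,U)=\log\max_{z\ne0}\frac{|z|_W^2}{|z|_U^2}-\log\min_{z\ne0}\frac{|z|_W^2}{|z|_U^2}.
\]
It is symmetric, satisfies the triangle inequality and ignores positive scalar factors. \emph{For precisions, we take $d$ on $\Sy_0$ unless stated otherwise.}

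\begin{lemma}[One-step estimates]\label{lem:kant}
Let $d=d(W,U)$.
\begin{enumerate}[label=(\alph*),nosep]
\item If the two norms agree on a nonzero vector, then $|z|_U\le e^{d/2}|z|_W$ for all $z$.
\item If $|z'|_W^2\le\ip z{z'}_W$, then $|z'|_U\le\cosh(d/2)\,|z|_U$. This applies when $z'$ is the $W$-orthogonal projection of $z$ onto a subspace.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) follows from the definition. For (b), write $\ip\cdot\cdot_W=\ip\cdot{M\cdot}_U$, where $M$ has extreme eigenvalues $\alpha$ and $\beta=e^d\alpha$. Since $(\beta I-M)(M-\alpha I)\succeq0$,
\[
2\sqrt{\alpha\beta}\,|z'|_U|Mz'|_U\le|Mz'|_U^2+\alpha\beta|z'|_U^2\le(\alpha+\beta)|z'|_W^2\le(\alpha+\beta)|z|_U|Mz'|_U .\qedhere
\]
\end{proof}

\section{Stability of Recursive Completion}\label{sec:stab}

\begin{definition}[Amplification and variation cost]
For a sequence $(W_k)$ in $\cW$, put
\begin{align*}
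\Gamma_T&=\max\bigl\{|P_T\cdots P_1E|:\ E\in\Sy_0,\ |E|=1,\ V_1,\dots,V_T\text{ frames}\bigr\},\\
K_T&=\inf_{U_1,\dots,U_T}\Bigl\{\sum_{k=2}^Td(U_{k-1},U_k)+\sum_{k=1}^Td(W_k,U_k)^2\Bigr\},
\end{align*}
where the $U_k$ are inner products on $\Sy_0$. The sequence is \emph{stable} if $\sup_T\Gamma_T<\infty$.
\end{definition}

\subsection{Geometry of the stencil subspaces}

The subspaces $\cN(V)$ form a small family, so we must show that they can exploit any change of metric. It is enough to do this on one ball. Let
\[
E_*=\diag(n-1,-1,\dots,-1),\qquad \cB=\{E\in\Sy_0:\ |E-E_*|\le\tfrac12\}.
\]
Since $\|E\|\le\sqrt2|E|$, every matrix in $\cB$ has one positive and $n-1$ negative eigenvalues, all bounded away from zero.

\begin{lemma}[Covering and separation]\label{lem:cover}
\leavevmode
\begin{enumerate}[label=(\alph*),nosep]
\item Every $E\in\Sy_0$ belongs to some $\cN(V)$.
\item For $E\in\cB$ and $F\in\Sy_0$, there is a frame $V$ with $E\in\cN(V)$ and $\|r_V(F)\|\ge c\min_t|F-tE|$.
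\end{enumerate}
\end{lemma}

\begin{lemma}[Steering]\label{lem:steer}
Let $E\in\cB$, $W\in\cW$ and $F\in\Sy_0$ with $\ip FE_W=0$. For each $s\in[0,1]$, there is a frame $V$ such that $Q=I-P_{V,W}$ satisfies
\[
|QE|\le Cs,\qquad -\ip F{QE}_W\ge(cs-Cs^2)|F| .
\]
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:geom}.

\subsection{The stability criterion}

\begin{theorem}[Exact stability criterion]\label{thm:main}
For every sequence $(W_k)$ in $\cW$ and every $T\ge1$,
\begin{equation}\label{eq:two}
cK_T-\tfrac12\log\chi\ \le\ \log\Gamma_T\ \le\ \tfrac12K_T+\log\chi+1 .
\end{equation}
The sequence is stable if and only if \eqref{eq:crit} holds for some inner products $U_k$ on $\Sy_0$. If it is not stable, then for every $j\ge0$ and every nonzero $E\in\Sy_0$ there is one sequence of frames with
\[
\sup_{k>j}|P_k\cdots P_{j+1}E|=\infty .
\]
\end{theorem}

\begin{proof}
See Appendix~\ref{app:main}.
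\end{proof}

The lower bound is the main part. Its proof assigns to each error at time $k$ the largest size that it can reach at time $T$. This defines a decreasing sequence of norms, whose length is controlled by $\log\Gamma_T$. By the steering lemma, the $k$th decrease dominates the squared distance between the $k$th norm and $|\cdot|_{W_k}$. These two facts produce the two sums in $K_T$.

\begin{remark}[Fully linear models and prior accuracy]
For quadratic $f$ we have $m_k(s)-f(x_k+s)=\frac12s^\top E_ks$. A stable sequence therefore gives uniformly fully linear models for all frames.

Suppose instead that the sequence is unstable and that $E_0$ is not on the line $W_1$-orthogonal to $\Sy_0$. By Lemma~\ref{lem:cover}(a), some $V_1$ gives $E_1\ne0$. Suitable further frames then make \eqref{eq:rec} unbounded. On any infinite run with these frames, the prior-accuracy assumption of \cite{bup} fails, since it implies $\sup_k|H_k|<\infty$.
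\end{remark}

\begin{corollary}[Projections onto convex sets]\label{cor:convex}
Let $(W_k)$ be uniformly equivalent inner products on a space $X$ with $2\le\dim X<\infty$, and take $d$ on $X$. Consider sequences in which $z_k$ is the $W_k$-projection of $z_{k-1}$ onto a closed convex set $C_k$, where $\bigcap_kC_k\ne\emptyset$. All such sequences are bounded if and only if \eqref{eq:crit} holds for some $(U_k)$.
\end{corollary}

\begin{proof}
Move a common point to the origin. Then $|z_k|_{W_k}^2\le\ip{z_{k-1}}{z_k}_{W_k}$, which is all that Appendix~\ref{app:upper} uses.

For the converse, replace the subspaces $\cN(V)$ by all lines through the origin, and replace $\cB$ by a closed ball that does not contain the origin. Every vector lies on a line. Lemma~\ref{lem:steer} holds with the line through $E+sF/|F|$, or through $E$ if $F=0$. A linear map that preserves all lines sends $E$ into $\R E$. These are the only properties of the subspaces used in Appendices~\ref{app:lower} and~\ref{app:orbit}.
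\end{proof}

\subsection{Precisions obtained by averaging}

A natural way to calm a fluctuating precision is to average it. Let $\Xi_1,\Xi_2,\dots$ be independent, identically distributed elements of $\cW$. Call them \emph{nondegenerate} if the restriction of $\Xi_1$ to $\Sy_0$ is not almost surely proportional to one fixed inner product. For $0<\theta\le1$, define
\begin{equation}\label{eq:avg}
W_1=\Xi_1,\qquad W_k=(1-k^{-\theta})W_{k-1}+k^{-\theta}\Xi_k .
\end{equation}

\begin{theorem}[The exponent $3/4$]\label{thm:avg}
Suppose that the samples are nondegenerate. If $\theta>3/4$, the sequence \eqref{eq:avg} is almost surely stable, although $\sum_kd(W_{k-1},W_k)=\infty$ almost surely. If $\theta\le3/4$, it is almost surely unstable.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:avg}.
\end{proof}

Stability is a property of the realized sequence. The frames that witness instability may depend on the whole realization. In the counterexample of the next section, each frame depends only on the current precision.

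\section{Global Convergence and Its Limits}\label{sec:conv}

\subsection{Convergence without prior accuracy}

\begin{assumption}[Objective]\label{ass:f}
The function $f$ is bounded below on $\R^n$, and its gradient is $L$-Lipschitz.
\end{assumption}

A run of the method of Section~\ref{sec:alg} is \emph{first-order convergent} if it stops at a stationary point or satisfies $\liminf_k\|\nabla f(x_k)\|=0$. The following lemma adapts the results of \cite{powell84,toint}.

\begin{lemma}[Admissible Hessian growth]\label{lem:powell}
Let Assumption~\ref{ass:f} hold. Suppose that $\|H_k\|\le M_k$, where $1\le M_1\le M_2\le\cdots$ and $\sum_k1/M_k=\infty$. Then the run is first-order convergent.
\end{lemma}

\begin{proof}
See Appendix~\ref{app:powell}.
\end{proof}

By Lemma~\ref{lem:model}, the matrices $H_k-B_k\in\Sy_0$ satisfy
\[
H_k-B_k=P_k(H_{k-1}-B_{k-1})+P_k(B_{k-1}-B_k),\qquad k\ge2 .
\]
The last term lies in $\Sy_0$ and is uniformly bounded. Hence there is a constant $D\ge1$, independent of $k$, with
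\begin{equation}\label{eq:forced}
\|H_k\|\le D\sum_{j=1}^k\|P_k\cdots P_{j+1}\|_{\Sy_0}.
\end{equation}
Here $\|\cdot\|_{\Sy_0}$ is the operator norm on $(\Sy_0,|\cdot|)$, and the empty product is the identity.

\begin{corollary}[Convergence for stable precisions]
Under Assumption~\ref{ass:f}, every run whose precision sequence is stable is first-order convergent.
\end{corollary}

\begin{proof}
By Lemma~\ref{lem:cover}(a), the first $j$ frames in the definition of $\Gamma_k$ can be chosen to fix any given $E\in\Sy_0$. So each term of the sum in \eqref{eq:forced} is at most $\Gamma_k$. Thus $\|H_k\|=O(k)$, and Lemma~\ref{lem:powell} applies.
\end{proof}

\subsection{Failure on a strongly convex quadratic}

For a diagonal precision $W_k$, let $w_{ij,k}$ be the weight of the Hessian entry $(i,j)$.

\begin{proposition}[Explicit instability]\label{prop:ex}
Let $n\ge3$, and let $W_k\in\cW$ be diagonal with $w_{11,1}=\dots=w_{nn,1}$. Put
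\[
\tau_k=\log\frac{w_{12,k}}{w_{13,k}},\qquad t_k=\prod_{j=2}^k\cosh\frac{\tau_j-\tau_{j-1}}4 .
\]
There are frames $V_k$, each determined by $W_k$, and a matrix $A\in\Sy$ with spectrum in $[\frac12,\frac32]$ such that the following hold for $f(x)=\frac12x^\top Ax$ and $H_0=0$.
\begin{enumerate}[label=(\alph*),nosep]
\item The solution of \eqref{eq:rec} satisfies $|E_1|=\frac12$ and $|E_k|\ge ct_k$.
\item Suppose that $\sum_k1/t_k<\infty$. For any parameters of the method, there is a nonempty open set of starting points from which every run with these precisions and frames converges to a nonstationary point.
\end{enumerate}
\end{proposition}

\begin{proof}
See Appendix~\ref{app:ex}.
\end{proof}

\begin{remark}[The precision template of BUP-TR]
The accepted-model construction in \cite{bup} clips $w_{\mathrm{base}}e^{-1.5|i-j|}$ to $[0.1,100]$ and allows the scale $w_{\mathrm{base}}$ to be recalibrated. If this scale alternates between $0.1$ and $10$, then $\tau_k$ alternates between $0$ and $1.5$. Proposition~\ref{prop:ex} then applies with $t_k=\cosh(3/8)^{k-1}$. Without clipping, these precisions would be proportional and hence stable. In this example, clipping creates the instability.
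\end{remark}

\subsection{The exact clipping condition}

Let $\chi\ge\chi_1\ge\chi_2\ge\dots\ge1$. Suppose that the precisions may be chosen freely, using any information, subject to
\begin{equation}\label{eq:clip}
w_{\min}I\preceq W_k\preceq\chi_kw_{\min}I .
\end{equation}
Define
\[
G_k=\prod_{j=1}^k\frac{1+\chi_j}{2\sqrt{\chi_j}}=\prod_{j=1}^k\cosh\bigl(\tfrac12\log\chi_j\bigr).
\]

\begin{theorem}[Necessary and sufficient clipping]\label{thm:clip}
Let $n\ge3$, and consider the method of Section~\ref{sec:alg}.
\begin{enumerate}[label=(\alph*)]
\item If $\sum_k1/G_k=\infty$, then under Assumption~\ref{ass:f} every run satisfying \eqref{eq:clip} is first-order convergent.
\item If $\sum_k1/G_k<\infty$, there are diagonal precisions satisfying \eqref{eq:clip}, frames and a strongly convex quadratic for which, with $H_0=0$, the iterates converge to a nonstationary point from a nonempty open set of starting points.
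\item All sequences satisfying \eqref{eq:clip} are stable if and only if $\sum_k(\log\chi_k)^2<\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
Lemma~\ref{lem:kant}(b) with $U=I$ gives $\|P_k\cdots P_{j+1}\|_{\Sy_0}\le G_k/G_j$. Put $S_k=\sum_{j\le k}1/G_j$. By \eqref{eq:forced}, $\|H_k\|\le M_k:=DG_kS_k$, and $M_k$ is nondecreasing. If $S_k\to\infty$, then
\[
\sum_{k=p+1}^q\frac1{G_kS_k}\ge\frac{S_q-S_p}{S_q}\longrightarrow1\qquad(q\to\infty)
\]
for every $p$. Hence $\sum1/M_k=\infty$, and Lemma~\ref{lem:powell} proves (a).

For (b), set every weight equal to $w_{\min}$, except that $w_{12,k}=\chi_kw_{\min}$ for even $k$ and $w_{13,k}=\chi_kw_{\min}$ for odd $k$. Then
\[
|\tau_k-\tau_{k-1}|=\log\chi_k+\log\chi_{k-1}\ge2\log\chi_k .
\]
So $t_k\ge G_k/G_1$, and Proposition~\ref{prop:ex}(b) applies.

Finally, $\Gamma_k\le G_k$ for all sequences satisfying \eqref{eq:clip}, while $\Gamma_k\ge cG_k$ for the one just constructed. The product $G_k$ is bounded exactly when $\sum(\log\chi_k)^2<\infty$. This proves (c).
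\end{proof}

\begin{remark}[Two schedules]
For constant $\chi_k=\chi$, the worst growth rate of the Hessian error on quadratics is exactly $(1+\chi)/(2\sqrt\chi)$ per iteration. It exceeds one whenever $w_{\max}>w_{\min}$, and it is about $15.8$ for the interval $[0.1,100]$.

For $\chi_k=1+a/\sqrt k$, we have $\log G_k=\frac18a^2\log k+O(1)$. Convergence is therefore guaranteed exactly when $a\le2\sqrt2$. In particular, it is not enough that the precisions converge.
\end{remark}

\section{Conclusion}

Spectral bounds and MAP-poisedness do not control a recursive prior whose metric changes. On orthogonal stencils, the missing condition is \eqref{eq:crit}. It characterizes bounded model errors on quadratics and implies first-order convergence under Assumption~\ref{ass:f}. If clipping is the only safeguard and $n\ge3$, the clipping interval must shrink, and Theorem~\ref{thm:clip} gives the exact requirement.

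We have not proved an evaluation bound for nonquadratic objectives, nor determined how the lower constant in \eqref{eq:two} depends on $n$. We also leave open whether \eqref{eq:crit} remains necessary when only one interpolation point changes per iteration.

\appendix
\section*{Technical Appendices}

\section{Geometry of the Stencil Subspaces}\label{app:geom}

\subsection{Proof of Lemma~\ref{lem:cover}}

A traceless symmetric matrix $E$ has a unit vector $v$ with $v^\top Ev=0$, since its quadratic form has mean zero on the sphere. For any such $v$, the compression of $E$ to $v^\perp$ is again traceless. By induction, $v$ is the first column of a frame $V$ with $E\in\cN(V)$. This standard argument proves (a).

For (b), it now suffices to show
\begin{equation}\label{eq:cone}
\max\{|v^\top Fv|:\ \|v\|=1,\ v^\top Ev=0\}\ge c\min_t|F-tE|\qquad(F\in\Sy).
\end{equation}
Every $E\in\cB$ equals $R^\top JR$, where $J=\diag(1,-1,\dots,-1)$ and $\|R\|,\|R^{-1}\|\le C$. We may therefore assume $E=J$.

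The left side of \eqref{eq:cone} is then a fixed seminorm in $F$. Suppose that it vanishes at $F=\left(\begin{smallmatrix}a&b^\top\\ b&F'\end{smallmatrix}\right)$. Then $a+2b^\top u+u^\top F'u=0$ for all unit $u\in\R^{n-1}$. This gives $b=0$ and $F'=-aI$, so $F=aJ$. Both sides of \eqref{eq:cone} thus define norms on $\Sy/\R J$, and these norms are equivalent. \qed

\subsection{Proof of Lemma~\ref{lem:steer}}

We may assume $F\ne0$. The map $r_V$ sends $\Sy_0$ onto $\one^\perp\subset\R^n$. Let $r_V^*$ be its adjoint for the $W$ inner product on $\Sy_0$, and put $M_V=r_Vr_V^*$. By compactness, the eigenvalues of $M_V$ on $\one^\perp$ lie in $[c,C]$. On $\Sy_0$ we have $Q=r_V^*M_V^{-1}r_V$. Hence $Q$ is smooth in $(V,W)$, and
\begin{equation}\label{eq:Q}
\ip F{QE}_W=r_V(F)^\top M_V^{-1}r_V(E).
\end{equation}

\emph{Step 1: the initial frame.} Since $\ip FE_W=0$, we have $\min_t|F-tE|\ge\chi^{-1/2}|F|$. Lemma~\ref{lem:cover}(b) gives a frame $V_0$ with $r_{V_0}(E)=0$ and $\|r_{V_0}(F)\|\ge c|F|$.

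\emph{Step 2: rotations produce every residual.} Put $Z=V_0^\top EV_0$ and $V(s)=V_0e^{s\Omega}$, where $\Omega$ is skew-symmetric. The derivative of $r_{V(s)}(E)$ at $s=0$ is
\[
\mathcal L\Omega=2\bigl((Z\Omega)_{ii}\bigr)_{i=1}^n\in\one^\perp .
\]
A vector $\lambda$ orthogonal to the range of $\mathcal L$ satisfies $(\lambda_i-\lambda_j)Z_{ij}=0$ for all $i,j$. If $\lambda$ were not constant, $Z$ would split, after a permutation, into two diagonal blocks. Both blocks would have zero diagonal. But $Z$ is nonsingular with only one positive eigenvalue, so one block would be negative definite. This is a contradiction.

Thus $\mathcal L$ maps onto $\one^\perp$. The pairs $(E,V_0)$ with $E\in\cB$ and $r_{V_0}(E)=0$ form a compact set. So the image of $\{\|\Omega\|_F\le1\}$ under $\mathcal L$ contains the ball of radius $c$ about zero in $\one^\perp$.

\emph{Step 3: choice of the rotation.} Let $y=M_{V_0}^{-1}r_{V_0}(F)$, so that $\|y\|\ge c|F|$. Choose $\Omega$ with $\|\Omega\|_F\le1$ and $\mathcal L\Omega=-cy/\|y\|$. Since $r_{V_0}(E)=0$, the derivative of \eqref{eq:Q} along $V(s)$ at $s=0$ is $y^\top\mathcal L\Omega\le-c|F|$. Also $QE=0$ at $s=0$, and the first two derivatives of $Q$ in $s$ are bounded by $C$. Taylor's formula gives both estimates. \qed

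\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\subsection{The upper bound}\label{app:upper}

Given $U_1,\dots,U_T$, put $U_0=U_{T+1}=I$ and $d_k=d(W_k,U_k)$. Scale the $U_k$ so that their norms agree on one nonzero vector. Let $E_0\in\Sy_0$ and $E_k=P_kE_{k-1}$. Lemma~\ref{lem:kant} gives
\[
|E_k|_{U_k}\le\cosh(d_k/2)\,e^{d(U_{k-1},U_k)/2}\,|E_{k-1}|_{U_{k-1}},\qquad |E_T|\le e^{d(U_T,U_{T+1})/2}|E_T|_{U_T}.
\]
We have $\log\cosh(t/2)\le t^2/8$ and $d(I,U_k)\le\log\chi+d_k$. Therefore
\[
\log\Gamma_T\le\frac12\sum_{k=2}^Td(U_{k-1},U_k)+\frac18\sum_{k=1}^Td_k^2+\log\chi+\frac{d_1+d_T}2 .
\]
Since $t/2\le t^2/8+1/2$, the upper bound in \eqref{eq:two} follows. In particular, \eqref{eq:crit} implies stability.

\subsection{The lower bound}\label{app:lower}

Integrals and the norm $\|\cdot\|_1$ refer to normalized Lebesgue measure on $\cB$.

\emph{Step 1: a decreasing sequence of norms.} On $\Sy_0$, define backwards
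\[
\nu_T(E)=|E|_{W_T},\qquad \nu_{k-1}(E)=\max_V\nu_k(P_{V,W_k}E).
\]
These functions are seminorms. Lemma~\ref{lem:cover}(a) gives $\nu_{k-1}\ge\nu_k$, so they are norms. Moreover, $\nu_0\le\sqrt\chi\,\Gamma_T\nu_T$. Put
\[
a_k=\int\nu_k,\qquad p_k=\nu_k/a_k,\qquad \delta_k=a_{k-1}/a_k-1\ge0 .
\]

Every norm $\nu$ on $\Sy_0$ satisfies $\nu(E)\le C|E|\int\nu$. To see this, take a linear functional $\ell$ with $|\ell|\le\nu$ and $\ell(E)=\nu(E)$, and note that $\int|\ell|$ is a norm on linear functionals. Consequently,
\begin{equation}\label{eq:lip}
p_k(E)\le C|E|\qquad(E\in\Sy_0).
\end{equation}
Since $|P_{V,W_k}E|\le\sqrt\chi|E|$, this also gives $a_{k-1}\le Ca_k$. Hence $\delta_k\le C\log(a_{k-1}/a_k)$, and
\begin{equation}\label{eq:sum}
\sum_{k=1}^T\delta_k\le C\log(\sqrt\chi\,\Gamma_T).
\end{equation}
The function $\nu_{k-1}/a_k$ is at $L^1$ distance $\delta_k$ from both $p_{k-1}$ and $p_k$. Thus
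\begin{equation}\label{eq:length}
\|p_{k-1}-p_k\|_1\le2\delta_k .
\end{equation}

\emph{Step 2: each norm is close to the current precision.} For $W\in\cW$, put $\pi_W=|\cdot|_W/\int|\cdot|_W$. We claim that
\begin{equation}\label{eq:close}
\epsilon_k:=\|p_k-\pi_{W_k}\|_1\le C\sqrt{\delta_k}\qquad(1\le k\le T).
\end{equation}
Write $W=W_k$ and $u=p_k/|\cdot|_W$. By \eqref{eq:lip}, $u$ is bounded by $C$ and is $C$-Lipschitz on $\cB$. It is therefore differentiable almost everywhere.

At an interior point $E$ of differentiability, let $F$ be the gradient of $u$ for the $W$ inner product. Then $|F|\le C$. Also $\ip FE_W=0$, because $u$ is homogeneous of degree zero. The gradient of $p_k$ at $E$ is $|E|_WF+u(E)E/|E|_W$.

Take the frame from Lemma~\ref{lem:steer}. By convexity of $p_k$ and the identity $\ip E{QE}_W=|QE|_W^2$,
\begin{align*}
\frac{\nu_{k-1}(E)-\nu_k(E)}{a_k}
&\ge p_k(E-QE)-p_k(E)\\
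&\ge-|E|_W\ip F{QE}_W-\frac{u(E)}{|E|_W}|QE|_W^2\ \ge\ cs|F|-Cs^2 .
\end{align*}
Choose $s=c'|F|$, with $c'$ small enough that $s\le1$ and $Cc'\le c/2$. The right side is then at least $\frac12cc'|F|^2$. Integration and the Poincar\'e inequality on $\cB$ give
\[
\delta_k\ge c\int|F|^2\ge c\int(u-\bar u)^2,\qquad \bar u=\int u .
\]
Hence $\|p_k-t\pi_W\|_1\le C\sqrt{\delta_k}$ for $t=\bar u\int|\cdot|_W$. Both $p_k$ and $\pi_W$ have integral one, so $|t-1|\le C\sqrt{\delta_k}$. This proves \eqref{eq:close}.

\emph{Step 3: replacing the norms by inner products.} We use lazy switching, a familiar device in online algorithms. Put $U_T=W_T$. For $k=T-1,\dots,1$, let $b_k'=\|p_k-\pi_{U_{k+1}}\|_1$ and set
\[
U_k=\begin{cases}U_{k+1},&b_k'\le2\epsilon_k,\\ W_k,&b_k'>2\epsilon_k.\end{cases}
\]
Put $b_k=\|p_k-\pi_{U_k}\|_1$. Then $b_T=0$ and $b_k\le2\epsilon_k$, so
\begin{equation}\label{eq:fit}
\|\pi_{W_k}-\pi_{U_k}\|_1\le3\epsilon_k .
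\end{equation}
In both cases $\|\pi_{U_k}-\pi_{U_{k+1}}\|_1\le3(b_k'-b_k)$. In the first case, both sides vanish. In the second, the left side is at most $b_k'+\epsilon_k\le3(b_k'-\epsilon_k)$, and $b_k=\epsilon_k$. By \eqref{eq:length}, $b_k'\le b_{k+1}+2\delta_{k+1}$. Summation gives
\begin{equation}\label{eq:tv}
\sum_{k=1}^{T-1}\|\pi_{U_k}-\pi_{U_{k+1}}\|_1\le6\sum_{k=1}^T\delta_k .
\end{equation}

\emph{Step 4: conclusion.} For $W,U\in\cW$, the functions $\pi_W^2$ and $\pi_U^2$ are quadratic forms between $c|\cdot|^2$ and $C|\cdot|^2$. All norms on the space of quadratic forms are equivalent, so
\[
d(W,U)\le C\max_{|E|=1}|\pi_W^2(E)-\pi_U^2(E)|\le C\|\pi_W^2-\pi_U^2\|_1\le C\|\pi_W-\pi_U\|_1 .
\]
Combining this with \eqref{eq:sum} and \eqref{eq:close}--\eqref{eq:tv} yields
\[
\sum_{k=2}^Td(U_{k-1},U_k)+\sum_{k=1}^Td(W_k,U_k)^2\le C\log(\sqrt\chi\,\Gamma_T).
\]
This is the lower bound in \eqref{eq:two}.

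If the sequence is stable, the right side is bounded in $T$. The $U_k$ depend on $T$ but lie in the compact set $\cW$. Along a diagonal subsequence of horizons, each $U_k$ converges. By Fatou's lemma, the limits satisfy \eqref{eq:crit}.

\subsection{A single unbounded orbit}\label{app:orbit}

Suppose that the sequence is unstable. Let $L_j$ be the subspace of those $E\in\Sy_0$ for which $|P_k\cdots P_{j+1}E|$ is bounded uniformly over $k>j$ and over all frames. Then $P_{V,W_j}L_{j-1}\subset L_j$ for all $V$. By Lemma~\ref{lem:cover}(a), $L_{j-1}\subset L_j$. So the $L_j$ equal one subspace $L_\infty$ for large $j$. We have $L_\infty\ne\Sy_0$, since otherwise $\Gamma_T$ would be bounded.

Fix a large $j$, and let $\Pi$ be the $W_j$-orthogonal projector of $\Sy_0$ onto $L_\infty$. The maps $P_{V,W_j}$ are self-adjoint and preserve $L_\infty$, so they commute with $\Pi$. Hence $\Pi$ preserves every $\cN(V)$. Lemma~\ref{lem:cover}(b), with $F=\Pi E$, shows that $\Pi E\in\R E$ for all $E\in\cB$. Thus $\cB\subset L_\infty\cup\ker\Pi$. Two proper subspaces cannot cover a ball, so $L_\infty=\{0\}$. It follows that $L_j=\{0\}$ for every $j$.

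From any nonzero error at any time, finitely many frames can therefore produce an error of arbitrarily large norm. Concatenating such finite sequences gives an unbounded orbit. \qed

\section{Proof of Theorem~\ref{thm:avg}}\label{app:avg}

Here constants may also depend on $\theta$ and on the law of $\Xi_1$. Matrices are measured in the Frobenius norm.

\emph{Step 1: increments on blocks.} Put $\beta_k=k^{-\theta}$, $\overline W=\Ex\Xi_1$, $\zeta_k=\Xi_k-\overline W$ and $X_k=W_k-\overline W$. By independence,
\[
\Ex\|X_k\|_F^2=(1-\beta_k)^2\Ex\|X_{k-1}\|_F^2+\beta_k^2\Ex\|\zeta_1\|_F^2 .
\]
Since $(1-\beta_k)\beta_{k-1}\le\beta_k$, induction gives $\Ex\|X_k\|_F^2\le\beta_k\Ex\|\zeta_1\|_F^2$.

Define $k_1=1$, $\ell_i=\lceil k_i^{2\theta/3}\rceil$ and $k_{i+1}=k_i+2\ell_i$. Block $i$ consists of the indices $k_i\le k<k_{i+1}$. For $k_i\le k\le k_{i+1}$, the weight $\beta_k$ is within constant factors of $\ell_i^{-3/2}$. Therefore
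\begin{equation}\label{eq:series}
\sum_i\frac1{\ell_i}<\infty\iff\sum_k\beta_k^{4/3}<\infty\iff\theta>\frac34 .
\end{equation}
For the same $k$,
\begin{equation}\label{eq:incr}
W_k-W_{k_i}=\sum_{j=k_i+1}^k\beta_j\zeta_j-\sum_{j=k_i+1}^k\beta_jX_{j-1}.
\end{equation}
The two sums have $L^2$ norms at most $C\ell_i^{-1}$ and $C\ell_i^{-5/4}$, respectively.

\emph{Step 2: stability for $\theta>3/4$.} Take $U_k=W_{k_i}$ on block $i$. On $\cW$ we have $d(W,U)\le C\|W-U\|_F$. By \eqref{eq:incr}, the expected contribution of block $i$ and the following jump to \eqref{eq:crit} is at most $C/\ell_i$. By \eqref{eq:series}, the total is almost surely finite. Theorem~\ref{thm:main} gives stability.

\emph{Step 3: a scalar observable.} By nondegeneracy, there are nonzero $E,F\in\Sy_0$ such that
\[
\xi_k=\frac{|E|_{\Xi_k}^2}{|E|_{\overline W}^2}-\frac{|F|_{\Xi_k}^2}{|F|_{\overline W}^2}
\]
is not almost surely zero. Otherwise a countable dense set of pairs would show that $\Xi_1$ is almost surely proportional to $\overline W$ on $\Sy_0$. The $\xi_k$ are i.i.d., bounded and centered.

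Put $y(U)=\log(|E|_U^2/|F|_U^2)$. For all inner products, $|y(U)-y(U')|\le d(U,U')$. The function $y$ is smooth on $\cW$, and its derivative at $\overline W$ in the direction $\zeta_k$ is $\xi_k$. Step~1, Taylor's formula and the Cauchy--Schwarz inequality give, on block $i$,
\begin{equation}\label{eq:scalar}
y(W_k)-y(W_{k_i})=\sum_{j=k_i+1}^k\beta_j\xi_j+R_k,\qquad \Ex|R_k|\le C\ell_i^{-5/4}.
\end{equation}
In the same way, $\Ex|y(W_k)-y(W_{k-1})-\beta_k\xi_k|\le C\beta_k^{3/2}$. For $\theta>3/4$ these errors are summable, while $\sum\beta_k|\xi_k|=\infty$ almost surely. This proves the claim of infinite length.

\emph{Step 4: instability for $\theta\le3/4$.} Let $D_i$ be the mean of $y(W_k)$ over the second half of block $i$ minus its mean over the first half. By \eqref{eq:scalar}, $D_i=Z_i+R_i'$, where
\[
Z_i=\sum_{m=1}^{2\ell_i-1}\frac{\min\{m,2\ell_i-m\}}{\ell_i}\,\beta_{k_i+m}\xi_{k_i+m},\qquad \Ex|R_i'|\le C\ell_i^{-5/4}.
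\]
The $Z_i$ are independent, with $\Ex Z_i^2\ge c\ell_i^{-2}$ and $\Ex Z_i^4\le C\ell_i^{-4}$. By the Paley--Zygmund inequality, there is $a>0$ such that the events $A_i=\{|Z_i|\ge2a/\ell_i\}$ have probability at least $c$. The events $A_i'=\{|R_i'|>a/\ell_i\}$ have probability at most $C\ell_i^{-1/4}$, which tends to zero.

For arbitrary $(U_k)$, let $v$ be its length within block $i$, and let $w$ be the sum of $d(W_k,U_k)^2$ over that block. Then $|D_i|\le v+\sqrt{2w/\ell_i}$. On $A_i\setminus A_i'$ this forces $v+w\ge c/\ell_i$. Hence
\[
K_{k_{N+1}}\ge c\Bigl(\sum_{i\le N}\frac{\one_{A_i}}{\ell_i}-\sum_{i\le N}\frac{\one_{A_i'}}{\ell_i}\Bigr).
\]
Put $h_N=\sum_{i\le N}1/\ell_i$, which tends to infinity by \eqref{eq:series}. The first sum has mean at least $ch_N$ and variance at most $h_N$. The second has mean $o(h_N)$. So $K_{k_{N+1}}\to\infty$ in probability. Since $K_T$ is nondecreasing, $K_T\to\infty$ almost surely. Theorem~\ref{thm:main} gives instability. \qed

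\section{Proofs of the Convergence Results}

\subsection{Proof of Lemma~\ref{lem:powell}}\label{app:powell}

Suppose that the run is infinite and that, after discarding finitely many iterations, $\|\nabla f(x_k)\|\ge\varepsilon>0$ for all $k$. The constants $c_1,c_2,c_3$ below are positive and independent of $k$.

By Lemma~\ref{lem:model}, Step~1 reduces a radius only if it is at least $\varepsilon/(\kappa_\Delta+\kappa_g)$. On leaving that step, $\|g_k\|\ge\varepsilon\kappa_\Delta/(\kappa_\Delta+\kappa_g)$. Moreover,
\[
|\ared_k-\pred_k|\le\bigl(\kappa_g+\tfrac12L+\tfrac12M_k\bigr)\Delta_k^2 .
\]
With \eqref{eq:cauchy}, this shows that a radius below $c_1/M_k$ is never reduced during iteration $k$. Since $M_k$ is nondecreasing, induction gives $\Delta_k\ge c_2/M_k$. Each successful iteration thus reduces $f$ by at least $c_3/M_k$. If $i_1<i_2<\cdots$ are the successful indices, then $\sum_j1/M_{i_j}<\infty$.

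Choose an integer $r$ with $\omega:=\ginc\gdec^{r-1}<1$. If at most $k/r$ of the first $k$ iterations are successful, then
\[
c_2/M_{k+1}\le\Delta_{k+1}\le\Delta_1\omega^{k/r}.
\]
Otherwise $i_{\lceil k/r\rceil}\le k$, and so $1/M_{k+1}\le1/M_{i_{\lceil k/r\rceil}}$. Each successful index occurs in this bound for at most $r$ values of $k$. Summing both cases gives $\sum1/M_k<\infty$, a contradiction. \qed

\subsection{Proof of Proposition~\ref{prop:ex}}\label{app:ex}

\emph{Step 1: the frames.} For $a\perp e_1$, put $E(a)=e_1a^\top+ae_1^\top$, so that $|E(a)|=\|E(a)\|=\|a\|$. Let
\[
u_k=e^{-\tau_k/4}e_2+e^{\tau_k/4}e_3,
\]
and let $b_k$ be a unit vector in $\operatorname{span}\{e_2,e_3\}$ orthogonal to $u_k$. The columns of $V_k$ are
\[
\frac{e_1+b_k}{\sqrt2},\qquad\frac{e_1-b_k}{\sqrt2},\qquad\frac{u_k}{\|u_k\|},\qquad e_4,\dots,e_n .
\]
Conjugation by $\diag(-1,1,\dots,1)$ preserves $\cN(V_k)$. It is also an isometry for the diagonal precision $W_k$, so it commutes with $P_k$. Its eigenspace for the eigenvalue $-1$ consists of the matrices $E(a)$. Hence $P_k$ preserves this space and projects it onto its intersection with $\cN(V_k)$, which is $\{E(a):a\perp b_k\}$.

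Since $W_k$ is diagonal, for $a\in\operatorname{span}\{e_2,e_3\}$ the matrix $P_kE(a)$ is the $W_k$-projection of $E(a)$ onto $\R E(u_k)$. The weights of the two coordinates are proportional to $e^{\tau_k/2}$ and $e^{-\tau_k/2}$. Therefore
\[
P_kE(u_{k-1})=\frac{e^{(\tau_k-\tau_{k-1})/4}+e^{-(\tau_k-\tau_{k-1})/4}}2\,E(u_k).
\]

\emph{Step 2: the objective.} Put $a_k=t_ku_k/(2\|u_1\|)$ and $A=I-E(a_1)$. Since $\|a_1\|=\frac12$, the spectrum of $A$ lies in $[\frac12,\frac32]$. The initial error is $E_0=-I+E(a_1)$. The condition on $W_1$ makes $I$ orthogonal to $\Sy_0$, so $E_1=E(a_1)$. By Step~1, $E_k=E(a_k)$ for all $k\ge1$. As $\sqrt2\le\|u_k\|\le C$, this proves (a).

\emph{Step 3: successful steps are short.} Let $\bar g=-e_1+e_2+e_3$ and $R>\max\{1,\kappa_\Delta\}\Delta_{\max}$. Suppose that $g_k=Ax_k$ satisfies
\begin{equation}\label{eq:trap}
\|g_k-R\bar g\|\le R/2 .
\end{equation}
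Then $R\le\|g_k\|\le3R$, so Step~1 of the method ends at once. The first coordinate of $g_k$ is at most $-R/2$, and the next two are at least $R/2$. Both nonzero coordinates of $a_k$ are positive. Hence
\[
g_k^\top E_kg_k=2(e_1^\top g_k)(a_k^\top g_k)\le-\tfrac12R^2\|a_k\|\le-\tfrac1{18}\|a_k\|\,\|g_k\|^2 .
\]
If $\|a_k\|\ge54$, the curvature of $m_k$ along $g_k$ is at most $\frac32-\|a_k\|/18\le-\|a_k\|/36$. Comparison with the Cauchy point then gives $\pred_k\ge\|a_k\|\Delta_k^2/72$. Convexity of $f$ gives $\ared_k\le3R\Delta_k$. A successful iteration must therefore have $\Delta_k\le216R/(\eta_1\|a_k\|)$. If $\|a_k\|<54$, the same inequality holds because $R>\Delta_{\max}$. In all cases,
\begin{equation}\label{eq:short}
\|x_{k+1}-x_k\|\le R\min\Bigl\{\frac{\Delta_{\max}}R,\ \frac{216}{\eta_1\|a_k\|}\Bigr\}.
\end{equation}

\emph{Step 4: the limit.} In case (b), $\sum1/\|a_k\|<\infty$. By dominated convergence, the sum over $k$ of the minima in \eqref{eq:short} tends to zero as $R\to\infty$. Fix $R$ so large that this sum is at most $1/6$, and take any $x_1$ with $\|Ax_1-R\bar g\|<R/4$.

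As long as \eqref{eq:trap} holds, the gradient moves in total by at most $\frac32\cdot\frac R6=\frac R4$. By induction, \eqref{eq:trap} and \eqref{eq:short} hold for all $k$. The iterates therefore converge to a point $x_\infty$ with $\|\nabla f(x_\infty)\|\ge R$. \qed

\begin{thebibliography}{99}\small

\bibitem{bp} S.~Bonettini and M.~Prato. New convergence results for the scaled gradient projection method. \emph{Inverse Problems} 31 (2015), 095008.

\bibitem{bdm} C.~G. Broyden, J.~E. Dennis and J.~J. Mor\'e. On the local and superlinear convergence of quasi-Newton methods. \emph{J. Inst. Math. Appl.} 12 (1973), 223--245.

\bibitem{cs} A.~Chaudhry and K.~Scheinberg. On complexity of model-based derivative-free methods. arXiv:2510.14935.

\bibitem{css} A.~Chaudhry, K.~Scheinberg and S.~Sun. Powell-style model-based derivative-free optimization with complexity guarantees. arXiv:2609.09441.

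\bibitem{cv} P.~L. Combettes and B.~C. V\~u. Variable metric quasi-Fej\'er monotonicity. \emph{Nonlinear Anal.} 78 (2013), 17--31.

\bibitem{csv} A.~R. Conn, K.~Scheinberg and L.~N. Vicente. \emph{Introduction to Derivative-Free Optimization}. SIAM, 2009.

\bibitem{dw} J.~E. Dennis and H.~F. Walker. Convergence theorems for least-change secant update methods. \emph{SIAM J. Numer. Anal.} 18 (1981), 949--987.

\bibitem{dho} Y.~Diouane, M.~L. Habiboullah and D.~Orban. Complexity of trust-region methods in the presence of unbounded Hessian approximations. arXiv:2408.06243.

\bibitem{hj} R.~A. Horn and C.~R. Johnson. \emph{Matrix Analysis}, second edition. Cambridge University Press, 2013.

\bibitem{bup} W.~Hu, P.~Xie, Y.-X. Yuan and L.~Zhang. BUP-TR: Bayesian underdetermined projection trust-region methods for derivative-free optimization. arXiv:2605.30841.

\bibitem{lo} G.~Leconte and D.~Orban. Complexity of trust-region methods with unbounded Hessian approximations for smooth and nonsmooth optimization. arXiv:2312.15151.

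\bibitem{powell84} M.~J.~D. Powell. On the global convergence of trust region algorithms for unconstrained minimization. \emph{Math. Program.} 29 (1984), 297--303.

\bibitem{powell04} M.~J.~D. Powell. Least Frobenius norm updating of quadratic models that satisfy interpolation conditions. \emph{Math. Program.} 100 (2004), 183--215.

\bibitem{rs} G.-C. Rota and G.~Strang. A note on the joint spectral radius. \emph{Indag. Math.} 22 (1960), 379--381.

\bibitem{rof} L.~I. Rudin, S.~Osher and E.~Fatemi. Nonlinear total variation based noise removal algorithms. \emph{Physica D} 60 (1992), 259--268.

\bibitem{toint} Ph.~L. Toint. Global convergence of a class of trust-region methods for nonconvex minimization in Hilbert space. \emph{IMA J. Numer. Anal.} 8 (1988), 231--252.

\end{thebibliography}

\end{document}
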